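\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Single-Kernel View of Block-Norm\\ Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-norm multiple kernel learning (MKL) with exponent $p>2$ lies outside the usual kernel mixture formulation. We show that its hypothesis class can nevertheless be replaced by the unit ball of one kernel, constructed without labels. Take $M$ arbitrary bounded kernels, any $2\le p\le\infty$ and any margin $\gamma$, and let $d\ge1$ bound the fat-shattering dimension of the MKL class at scale $\gamma$. The new ball approximates every function of the class uniformly within $40\gamma$, and its own dimension at that scale is at most $76d$. For finite $p$ the two scales can be made equal, at a cost depending only on $p$. The kernel uses input-dependent weights, whereas ordinary mixtures can lose a factor of order $M^{1-2/p}$. For $p\le2$ and elastic net parameter $\mu$, the best possible worst-case factor is of order $(M^{2/p-1}+\mu)/(1+\mu)$. For $p\ge2$ we also bound the error of a support vector machine whose kernel is built from an unlabeled sample of an unknown distribution.
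\end{abstract}

\section{Introduction}

Multiple kernel learning (MKL) \cite{Lan} uses the training labels to decide how $M$ base kernels should be combined. Its purpose is to learn from fewer examples than a kernel fixed in advance would need. Kloft, R\"uckert and Bartlett \cite{KRB} placed the main variants in one criterion, with a block-norm exponent $p\in[1,\infty]$ and an elastic net parameter $\mu\ge0$. They noted that the kernel mixture formulation does not reach $p>2$, found that $p=\infty$ performed best on both of their real data sets, and asked whether this would persist for other losses. Behind these observations is a basic question: \emph{can block-norm MKL represent anything economically that a single kernel cannot?} Three lines of research bear on it.
\begin{itemize}
\item[(I)] Generalization bounds for MKL either treat the worst case over all bounded kernels \cite{CMR,KRB}, or use the spectra of the given kernels and assume that these are uncorrelated or incoherent \cite{KB,Suz}. They do not determine the capacity of an arbitrary given set of kernels.
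\item[(II)] In regression with Gaussian noise, linear estimators are minimax up to constant or logarithmic factors over several families of convex sets \cite{DLM,JZ,JN}; see also \cite{Ney}. The ellitopes of \cite{JN} include block-norm balls with $p\ge2$. These results concern mean squared error for a given design.
\item[(III)] In classification, there are classes of small VC dimension that admit no embedding into half spaces of small dimension or large margin \cite{BES,For}. Thus a general class cannot be replaced by a kernel class of comparable capacity.
\end{itemize}

In this paper we answer the question for the whole criterion of \cite{KRB}, assuming only that the kernels are bounded. We measure capacity by the fat-shattering dimension of the given kernels on the given domain. We require approximation at every input, so that one kernel serves all distributions and all Lipschitz losses. For $2\le p\le\infty$, a single kernel suffices up to absolute constants in capacity and margin. For $p<2$, the worst-case loss in capacity is of order $(M^{2/p-1}+\mu)/(1+\mu)$. The kernel for $p>2$ has the form
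\[
 \sum_{m=1}^M \min\{\theta_m(x),\theta_m(x')\}\,\langle z_m(x),z_m(x')\rangle\;+\;\text{a term of low rank},
\]
where the $z_m$ are residual feature maps and the weights $\theta(x)$ come from a convex program that involves no labels. No mixture with constant weights can take its place in general. The construction depends on the margin, and on a finite domain it also estimates the fat-shattering dimension.

\section{Block-Norm MKL and a Single Kernel}

In this section we fix the setting, introduce a criterion for weighting kernels without labels, and derive a kernel from it.

\subsection{Multiple Kernel Learning}

Let $k_1,\dots,k_M$ be kernels on a set $\X$, with feature maps $\Phi_m:\X\to\H_m$ and $k_m(x,x)\le\kappa^2<\infty$. Write $\Phi=(\Phi_m)_m$, $f_w(x)=\langle w,\Phi(x)\rangle$ and $\|w\|_{2,p}=\|(\|w_m\|)_m\|_p$. The hypothesis class associated with the regularizer of \cite{KRB} is
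\begin{equation}\tag{P}
 \F=\bigl\{f_w:\ \|w\|_{2,p}^2+\mu\|w\|_2^2\le1\bigr\}.
\end{equation}
Other radii are obtained by rescaling the kernels. We denote by $\B(k)$ the unit ball of the reproducing kernel Hilbert space of a kernel $k$. A class \emph{approximates $\F$ within $\eps$} if for every $f\in\F$ it contains a $g$ with $\sup_x|f(x)-g(x)|\le\eps$.

A class \emph{$\gamma$-shatters} $x_1,\dots,x_j$ if for every $y\in\{\pm1\}^j$ it contains an $f$ with $y_if(x_i)\ge\gamma$ for all $i$. The largest such $j$ is the fat-shattering dimension $\fat_\gamma$. Our classes are convex and symmetric. For them this agrees with the usual definition that allows offsets, and shattering means that the vectors $(f(x_i))_i$ fill the cube $[-\gamma,\gamma]^j$.

It is convenient to have a constraint that separates over the blocks. Put
\[
 \varphi(t)=\begin{cases}(M^{2/p-1}+\mu)\,t,&p\le2,\\ t^{p/2}+\mu t,&p>2,\end{cases}
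 \qquad
 \Delta=\begin{cases}\dfrac{M^{2/p-1}+\mu}{1+\mu},&p\le2,\\[2mm] 1,&p>2,\end{cases}
\]
where $t^\infty$ means $0$ for $t\le1$ and $\infty$ for $t>1$. The function $\varphi$ is convex, nondecreasing and lower semicontinuous on $[0,\infty)$. The class $\F_\varphi=\{f_w:\sum_m\varphi(\|w_m\|^2)\le1\}$ satisfies
\begin{equation}\label{sandwich}
 \F_\varphi\subseteq\sqrt2\,\F,\qquad \F\subseteq\sqrt\Delta\,\F_\varphi .
\end{equation}
For $p\le2$ this follows from $\|w\|_2^2\le\|w\|_{2,p}^2\le M^{2/p-1}\|w\|_2^2$. For $p>2$, the constraint of $\F_\varphi$ makes each term in (P) at most one, and the constraint in (P) gives $\sum_m(\|w_m\|^2)^{p/2}\le\|w\|_{2,p}^2$.

\subsection{A Label-Free Criterion in Dual Space}

Fix an integer budget $N\ge1$ and consider the conjugate function
\[
 c(\lambda)=\sup_{t\ge0}\,\{t\lambda-N\varphi(t)\},\qquad\lambda\ge0 .
\]
It is convex, nondecreasing and lower semicontinuous, and $c(\lambda)\ge\lambda-N\varphi(1)$. Since $\varphi(t)\ge t$ for $t>1$, we also have $0\le c(\lambda)\le\lambda$ for $\lambda\le1$. Call $\lambda\in(0,\infty)^M$ \emph{admissible} if all $c(\lambda_m)$ are finite. The kernel weights will be $\theta_m=1/\lambda_m$.

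For a list of \emph{landmarks} $S=(x_1,\dots,x_r)$ with Gram matrices $K_m$, let $K_\lambda=\sum_mK_m/\lambda_m$ and define
\begin{equation}\tag{D}
 \Psi(S)=\inf_{\lambda\text{ admissible}}G_S(\lambda),\qquad G_S(\lambda)=\ln\det K_\lambda+\sum_{m=1}^Mc(\lambda_m).
\end{equation}
In particular $\Psi(\emptyset)=0$. We call $S$ \emph{independent} if the $\Phi(x_i)$ are linearly independent; otherwise $\Psi(S)=-\infty$. By the Cauchy--Binet formula, $\det K_\lambda$ is a polynomial in the $1/\lambda_m$ with nonnegative coefficients. Hence $\ln\det K_\lambda$ is convex in the variables $\ln\lambda_m$, and so is $G_S$. Its minimizers are a block version of Lewis weights \cite{Lew}.

Let $S$ be independent, and call $m$ \emph{active} if $K_m\neq0$. For inactive $m$ the infimum is approached as $\lambda_m\to0$, so we set $\lambda_m=0$ and omit that block from $K_\lambda$. Over the active coordinates the infimum is attained. Indeed, as $\max_m\lambda_m\to\infty$ the cost grows at least linearly while $\ln\det K_\lambda$ falls at most logarithmically. If $\lambda$ stays bounded and an active coordinate tends to zero, the determinant diverges. From now on $\lambda$ denotes a minimizer, and
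\[
 K=K_\lambda,\qquad \tau_m=\tr(K^{-1}K_m)/\lambda_m,\qquad t_m=\tau_m/\lambda_m,
\]
with $\tau_m=t_m=0$ for inactive $m$.

For any $x\in\X$ and admissible $\lambda'$, the formula for Gram determinants gives
\begin{equation}\label{gram}
\begin{split}
 G_{S\cup x}(\lambda')&=G_S(\lambda')+\ln D_S(x,\lambda'),\\
 D_S(x,\lambda')&=\min_{\alpha\in\R^r}\sum_m\frac1{\lambda'_m}\Bigl\|\Phi_m(x)-\sum_i\alpha_i\Phi_m(x_i)\Bigr\|^2 .
\end{split}
\end{equation}

\begin{lemma}\label{lem:dual}
Let $S$ be independent and of length $r$.
\begin{itemize}
\item[(i)] We have $\sum_m\tau_m=r$, and $c(\lambda_m)+N\varphi(t_m)=\tau_m$ for every $m$.
\item[(ii)] For every admissible $\lambda'$ there are $b_m\ge0$ with $\sum_mb_m\le G_S(\lambda')-\Psi(S)$ such that
\[
 u\lambda'_m-N\varphi(u)\le2b_m\quad\text{whenever }u\ge0\text{ and }\lambda'_m\ge6\lambda_m .
\]
\item[(iii)] For every $i$, $\ \Psi(S\setminus x_i)\ge\Psi(S)+\ln(K^{-1})_{ii}-1$.
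\end{itemize}
\end{lemma}

\begin{proof}
(i) The first identity is $\tr(K^{-1}K)=r$. For active $m$, the derivative of $\ln\det K_\lambda$ in $\lambda_m$ is $-t_m$, so optimality gives $t_m\in\partial c(\lambda_m)$. Since $N\varphi$ is convex and lower semicontinuous, the second identity is Fenchel's equality. For inactive $m$ it reads $0=0$.

(ii) For active $m$ write $\xi_m=\lambda'_m/\lambda_m$. Convexity in the logarithms gives
\begin{equation}\label{tangent}
 \ln\det K_{\lambda'}\ge\ln\det K-\sum_{m\text{ active}}\tau_m\ln\xi_m .
\end{equation}
Put $b_m=c(\lambda'_m)-c(\lambda_m)-\tau_m\ln\xi_m$ for active $m$, and $b_m=c(\lambda'_m)$ otherwise. The bound on $\sum_mb_m$ is \eqref{tangent}, and the remaining claims are immediate for inactive $m$. For active $m$, the subgradient inequality reads $c(\lambda'_m)\ge c(\lambda_m)+\tau_m(\xi_m-1)$, which implies $b_m\ge0$. Average it with $c(\lambda'_m)\ge u\lambda'_m-N\varphi(u)$ and use $c(\lambda_m)\le\tau_m$. This yields
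\[
 b_m\ge\tfrac12\bigl(u\lambda'_m-N\varphi(u)\bigr)+\tau_m\bigl(\tfrac12\xi_m-1-\ln\xi_m\bigr).
\]
The last bracket is nonnegative for $\xi_m\ge6$.

(iii) Let $S^-=S\setminus x_i$, and define $K^-$ and $\tau^-_m$ from $S^-$ at the same vector $\lambda$. Then $\sum_m\tau_m^-=r-1$. The ratio $\det K/\det K^-=D_{S^-}(x_i,\lambda)$ is nonincreasing in each $\lambda_m$, so differentiation gives $0\le\tau^-_m\le\tau_m$. For active $m$, take $t=\tau_m^-/\lambda_m\le t_m$ in the definition of $c$. By (i),
\[
 c(\lambda'_m)\ge\tau^-_m\xi_m-N\varphi(t_m)=\tau^-_m\xi_m-\tau_m+c(\lambda_m).
\]
Inequality \eqref{tangent} did not use optimality, so it also holds for $S^-$ with $K^-$ and $\tau^-_m$. For every admissible $\lambda'$ we obtain
\[
 G_{S^-}(\lambda')\ge\ln\det K^-+\sum_mc(\lambda_m)+\sum_{m\text{ active}}\bigl[\tau^-_m(\xi_m-\ln\xi_m)-\tau_m\bigr].
\]
Since $\xi-\ln\xi\ge1$, the last sum is at least $-1$. Finally, $\det K^-=(K^{-1})_{ii}\det K$.
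\end{proof}

\subsection{Obtaining Input-Dependent Kernel Weights}

Fix a scale $s>0$. We say that an independent list $S$ \emph{covers} $x$ if
\[
 \Psi(S\cup x)<\Psi(S)+\ln s^2+2 .
\]
For each covered $x$, choose an admissible $\lambda(x)$ at which $G_{S\cup x}$ is below the right-hand side. By continuity we may take the first suitable vector in an enumeration of the rational vectors, so the choice is measurable whenever the kernels are. Let $\alpha(x)$ attain the minimum in $D_S(x,\lambda(x))$, and put
\[
 \theta_m(x)=1/\lambda_m(x),\qquad z(x)=\Phi(x)-\sum_i\alpha_i(x)\Phi(x_i).
\]
At uncovered inputs we set $\theta$, $\alpha$ and $z$ to zero. Define
\begin{equation}\label{kstar}
 k_\star(x,x')=\sum_{m=1}^M\min\{\theta_m(x),\theta_m(x')\}\,\langle z_m(x),z_m(x')\rangle .
\end{equation}
This is a kernel, with feature map $(\mathbf 1_{[0,\theta_m(x)]}\,z_m(x))_m\in\bigoplus_mL_2(\R_+;\H_m)$, and it can be evaluated from the base kernels alone. Input-dependent weights also appear in localized MKL \cite{GA}, where they enter as products and are fitted to the labels. The role of the minimum in \eqref{kstar} is that each $w$ can be represented with its own cutoff for the weights.

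\begin{lemma}\label{lem:approx}
Let $S$ be independent and of length at most $N$. Then $k_\star(x,x)\le e^2s^2$ for all $x$. Let $\sum_m\varphi(\|w_m\|^2)\le1$ and $0<\eta\le1$, and suppose that $T=\eta^2\sum_m\varphi(\|w_m\|^2/\eta^2)$ is finite. Then there is a $g$ with $\|g\|_{k_\star}^2\le(12+T)N$ such that
\begin{equation}\label{error}
 \Bigl|f_w(x)-\sum_i\alpha_i(x)f_w(x_i)-g(x)\Bigr|\le\sqrt{2e}\,\eta s\qquad\text{for all covered }x.
\end{equation}
If $p\le2$, the left-hand side is zero.
\end{lemma}

\begin{proof}
Fix a covered $x$. Write $\lambda'=\lambda(x)$, take the $b_m$ from Lemma~\ref{lem:dual}(ii), and let $b=\sum_mb_m$. By \eqref{gram} and the choice of $\lambda'$,
\begin{equation}\label{diag}
 k_\star(x,x)=\sum_m\frac{\|z_m(x)\|^2}{\lambda'_m}=D_S(x,\lambda')\le s^2e^{2-b}.
\end{equation}
This proves the first claim.

We ignore the blocks with $w_m=0$. For the others put
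\[
 u_m=\|w_m\|^2/\eta^2,\qquad \Lambda_m=\max\{6\lambda_m,\ N\varphi(u_m)/u_m\}.
\]
These numbers do not depend on $x$. Let $g$ have the weight vector $(\Lambda_m\mathbf 1_{[0,1/\Lambda_m]}\,w_m)_m$, a block being zero if $\Lambda_m=0$. Then
\[
 g(x)=\sum_m\min\{1,\Lambda_m/\lambda'_m\}\langle w_m,z_m(x)\rangle,\qquad \|g\|_{k_\star}^2\le\sum_m\Lambda_m\|w_m\|^2 .
\]
The definition of $c$ and Lemma~\ref{lem:dual}(i) give $\sum_m\lambda_m\|w_m\|^2\le\sum_mc(\lambda_m)+N\le2N$. Hence $\|g\|^2_{k_\star}\le12N+TN$.

If $\lambda'_m>\Lambda_m$, then Lemma~\ref{lem:dual}(ii) applies with $u=u_m$. Thus $\|w_m\|^2(\lambda'_m-\Lambda_m)_+\le2\eta^2b_m$ for all $m$. The left-hand side of \eqref{error} equals $|\langle w,z(x)\rangle-g(x)|$. By the Cauchy--Schwarz inequality and \eqref{diag}, its square is at most
\[
 \sum_m\frac{\|z_m(x)\|^2}{\lambda'_m}\cdot\sum_m\|w_m\|^2\lambda'_m\Bigl(1-\frac{\Lambda_m}{\lambda'_m}\Bigr)_+^2
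 \le s^2e^{2-b}\cdot2\eta^2b\le2e\,\eta^2s^2 .
\]
For $p\le2$ the function $\varphi$ is linear, so $g$ does not depend on $\eta$ and we may let $\eta\to0$.
\end{proof}

\section{Optimization Strategy}\label{sec:opt}

In this section we show how to find a short list of landmarks that covers a given set $U\subseteq\X$. The method is a local search, in the spirit of maximum-volume selection (see, e.g., \cite{JZ}).

\medskip
\noindent\textbf{Landmark Search with Budget $N$.} Start with $S=\emptyset$. Repeatedly solve (D) and carry out the first step that applies.
\begin{enumerate}
\item If $(K^{-1})_{ii}>s^{-2}$ for some $i$, remove $x_i$.
\item If $|S|=N$, stop and report failure.
\item If some $x\in U$ is not covered, append it.
\item Stop and return $S$.
\end{enumerate}

The list stays independent, because a point that would make it dependent is covered. Consider the potential $\Psi(S)-|S|(\ln s^2+1)$, which starts at zero. By Lemma~\ref{lem:dual}(iii) a removal does not decrease it, and every insertion raises it by at least one. Evaluating $G_S$ at $(1/M,\dots,1/M)$ and using Hadamard's inequality bounds it by $1+2N\max\{0,\ln(M\kappa/s)\}$. The search therefore stops after at most this many insertions, and at most as many removals. If $U$ is finite, each round needs at most $|U|+1$ convex programs in $M$ variables.

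We now show that failure certifies a large shattered set. The tool is a continuous form of the Sauer--Shelah--Pajor lemma, modeled on the cell counting argument of Rudelson and Vershynin \cite{RV}. Let $P_J$ denote the projection onto the coordinates in $J$. A nonempty set in $\R^\emptyset$ has volume one.

\begin{lemma}\label{lem:volume}
Let $Z\subseteq\R^N$ be compact and convex, let $a>0$, and put $Z_J=\{v\in\R^J:v+[0,a]^J\subseteq P_JZ\}$. Then
\[
 \vol(Z)\le\sum_{J\subseteq\{1,\dots,N\}}a^{N-|J|}\vol(Z_J).
\]
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. For $J\subseteq\{1,\dots,N-1\}$ and $v\in\R^J$, let
\[
 I_{J,v}=\bigl\{h\in\R:(v+[0,a]^J)\times\{h\}\subseteq P_{J\cup\{N\}}Z\bigr\}.
\]
Apply the induction hypothesis to the slices of $Z$ at each height $h$ and integrate. By Fubini's theorem, $\vol(Z)\le\sum_Ja^{N-1-|J|}\int\vol(I_{J,v})\,dv$. By convexity $I_{J,v}$ is an interval, so
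\[
 \vol(I_{J,v})\le a\,\mathbf 1\{I_{J,v}\ne\emptyset\}+\vol\{h:[h,h+a]\subseteq I_{J,v}\}.
\]
The first condition implies $v\in Z_J$, and the second says $(v,h)\in Z_{J\cup\{N\}}$. Integrating over $v$ completes the induction.
\end{proof}

\begin{lemma}\label{lem:shatter}
If the search with budget $N$ fails, then $\F_\varphi$ shatters more than $N/2$ of the final landmarks with margin $s/12$.
\end{lemma}

\begin{proof}
At failure $|S|=N$ and $(K^{-1})_{ii}\le s^{-2}$ for all $i$. Lemma~\ref{lem:dual}(i) gives $\sum_m\varphi(t_m)\le1$. Thus $\F_\varphi$ contains every $f_w$ with $\|w_m\|^2\le t_m$ for all $m$.

For active $m$ take a spectral decomposition
\[
 K^{-1/2}(K_m/\lambda_m)K^{-1/2}=\sum_l\beta_{ml}\,v_{ml}v_{ml}^\top,\qquad\beta_{ml}>0 .
\]
Then $\sum_l\beta_{ml}=\tau_m$ and $\sum_{m,l}\beta_{ml}v_{ml}v_{ml}^\top=I$. As $w_m$ ranges over the ball $\|w_m\|^2\le t_m$, the vector $K^{-1/2}(\langle w_m,\Phi_m(x_i)\rangle)_i$ ranges over the ellipsoid with semiaxes $\sqrt{\tau_m\beta_{ml}}\,v_{ml}$. This ellipsoid contains all the points $\sum_l\pm\beta_{ml}v_{ml}$. Consequently the value vectors of $\F_\varphi$ on $S$ include
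\[
 Z=K^{1/2}Z_0,\qquad Z_0=\sum_{m,l}\beta_{ml}\,[-v_{ml},v_{ml}] .
\]

We have $\vol(Z_0)\ge2^N$, an inequality of Ball \cite{Bal}. To verify it, let $L$ run over the sets of $N$ index pairs. Write $\beta_L$ for the product of their coefficients and $v_L$ for the matrix of their unit vectors. The volume formula for zonotopes, the bound $|\det v_L|\le1$ and the Cauchy--Binet formula give
\[
 \vol(Z_0)=2^N\sum_L\beta_L|\det v_L|\ge2^N\sum_L\beta_L(\det v_L)^2=2^N .
\]
So $\vol(Z)\ge2^N\sqrt{\det K}$.

Next, $\sum_{m,l}\beta_{ml}|\langle v_{ml},y\rangle|\le\sqrt N\|y\|$ for all $y$, so $Z_0$ lies in the Euclidean ball of radius $\sqrt N$. The unit ball of $\R^j$ has volume at most $(2\pi e/j)^{j/2}$. For $|J|=j$, the identity of Jacobi and the inequality of Hadamard bound the principal minor $\det K[J]$ by
\[
 \det K[J]=\det K\cdot\det K^{-1}[J^c]\le s^{-2(N-j)}\det K .
\]
It follows that $\vol(P_JZ)\le(2\pi eN/j)^{j/2}s^{-(N-j)}\sqrt{\det K}$, where the first factor is one for $j=0$.

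Apply Lemma~\ref{lem:volume} with $a=s/6$. If $Z_J\neq\emptyset$, then by symmetry and convexity $P_JZ$ contains $[-s/12,s/12]^J$, so $J$ is shattered. Suppose this happens only for $|J|\le N/2$. Using $\vol(Z_J)\le\vol(P_JZ)$ and dividing by $2^N\sqrt{\det K}$, we get
\[
 1\le\sum_{j\le N/2}\binom Nj12^{-(N-j)}\Bigl(\frac{\pi eN}{2j}\Bigr)^{j/2}
 \le2^N12^{-N/2}(\pi e)^{N/4}=\Bigl(\frac{\pi e}9\Bigr)^{N/4}.
\]
The second step holds because $(\pi eN/2j)^{j/2}$ increases for $j\le N/2$. Since $\pi e<9$, this is a contradiction.
\end{proof}

For a margin $\gamma>0$ we set $s=12\sqrt2\,\gamma$ and try the budgets $N=2,4,6,\dots$ until the search succeeds. By Lemma~\ref{lem:shatter} and \eqref{sandwich}, failure implies $\fat_\gamma(\F|_U)>N/2$. This dimension is finite because the kernels are bounded. The result is therefore a list $S$ covering $U$ with
\begin{equation}\label{budget}
 |S|<N\le2\max\{1,\fat_\gamma(\F|_U)\}.
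\end{equation}
The final kernel is
\begin{equation}\tag{K}
 k(x,x')=26N\Delta\,k_\star(x,x')+2NM^2\kappa^2\,\alpha(x)^\top\alpha(x').
\end{equation}

\section{Theoretical Results}

In this section we give two guarantees for the kernel (K). The first concerns approximation and capacity, and the second concerns learning.

\begin{theorem}\label{thm:main}
Let $k_1,\dots,k_M$ be bounded kernels on a set $\X$, and let $1\le p\le\infty$, $\mu\ge0$ and $\gamma>0$. Put $d=\max\{1,\fat_\gamma(\F)\}$ and $\eps=40\gamma$. The kernel \textup{(K)}, built with $U=\X$, has the following properties.
\begin{itemize}
\item[(a)] $\B(k)$ approximates $\F$ within $\eps$.
\item[(b)] For all $t>0$,
\[
 \fat_t(\B(k))\le4d+72\,\Delta\,d\,(\eps/t)^2 .
\]
In particular, $\fat_\eps(\B(k))\le76d$ whenever $2\le p\le\infty$.
\item[(c)] If $p\le2$, then $\F\subseteq\B(k)$. If $2<p<\infty$ and $0<\eta\le1$, then $\B(\eta^{2-p}k)$ approximates $\F$ within $\eta\eps$, and its dimension at scale $\eta\eps$ is at most $76\eta^{-p}d$.
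\end{itemize}
\end{theorem}

By (a), for every distribution and every $L$-Lipschitz loss, the best risk in $\B(k)$ exceeds the best risk in $\F$ by at most $L\eps$. For $2<p<\infty$, the choice $\eta=1/40$ in (c) makes the approximation error and both shattering scales equal to $\gamma$.

Let us compare this with earlier capacity bounds. For $p\ge2$ and $\mu=0$, the Rademacher bound of \cite{KRB} gives $\fat_\gamma(\F)\le\kappa^2M^{2-2/p}/\gamma^2$. A multiple of the unweighted sum kernel already meets that bound. The difficulty in Theorem~\ref{thm:main} is to meet the actual value of $\fat_\gamma(\F)$, which can be far smaller. Shattering dimensions of linear functionals on convex domains were studied by volume methods in \cite{MS}. For one kernel, Sabato, Srebro and Tishby \cite{SST} bound the dimension by splitting the features into a low-dimensional part and a part of bounded norm. We use the same principle for (b). Our construction shows that for $p\ge2$ such a splitting always exists, with size proportional to $d$, once the features are changed and a uniform error is allowed.

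\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice $s=12\sqrt2\,\gamma$ gives $\sqrt{2e}\,s\le\eps$ and $13e^2s^2\le18\eps^2$. Write $k=k'+k''$ for the two terms of (K).

Let $w$ satisfy the constraint in (P). Apply Lemma~\ref{lem:approx} to $w/\sqrt\Delta$ with $\eta=1$, so that $T\le1$, and multiply the resulting function by $\sqrt\Delta$. We obtain a $g$ with $\|g\|_{k_\star}^2\le13N\Delta$, that is, $\|g\|_{k'}^2\le1/2$. Since $|f_w|\le M\kappa$, the function $v=\sum_if_w(x_i)\alpha_i$ has $\|v\|_{k''}^2\le1/2$. Hence $v+g\in\B(k)$. It equals $f_w$ if $p\le2$. If $p>2$, then $\Delta=1$ and it is within $\eps$ of $f_w$. This proves (a) and the first part of (c).

Let $V$ be the span of the functions $\alpha_i$. By Lemma~\ref{lem:approx},
\begin{equation}\label{split}
 \B(k)\subseteq V+\B(k'),\qquad\dim V<N,\qquad k'(x,x)\le\rho^2:=36N\Delta\eps^2 .
\end{equation}
Suppose that $\B(k)$ $t$-shatters $j$ points, and let $K'$ be their Gram matrix under $k'$. Let $Q$ be the orthogonal projection of $\R^j$ whose kernel consists of the value vectors of $V$. For every $\sigma\in\{\pm1\}^j$, the vector $t\sigma$ is a value vector of $\B(k)$. Taking its inner product with $Q\sigma$ gives $t\,\sigma^\top Q\sigma\le(\sigma^\top QK'Q\sigma)^{1/2}$. Averaging over $\sigma$ yields
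\[
 j-N\le\tr Q\le\frac{\sqrt{\tr K'}}t\le\frac{\rho\sqrt j}t\le\frac j2+\frac{\rho^2}{2t^2}.
\]
Therefore
\begin{equation}\label{fatN}
 \fat_t(\B(k))\le2N+36N\Delta(\eps/t)^2,
\end{equation}
and (b) follows from \eqref{budget}.

For $2<p<\infty$ we have $\eta^2\varphi(t/\eta^2)\le\eta^{2-p}\varphi(t)$. Lemma~\ref{lem:approx} then gives error at most $\eta\eps$ with $\|g\|_{k_\star}^2\le13N\eta^{2-p}$, so that $v+g\in\B(\eta^{2-p}k)$. The dimension bound in (c) is (b) at $t=\eta^{p/2}\eps$.
\end{proof}

If a class approximates $\F$ within $t$, it $t$-shatters every set that $\F$ shatters with margin $2t$. This has two consequences for $p\ge2$. By \eqref{budget} and \eqref{fatN}, the budget found by the search estimates the fat-shattering dimension:
\[
 \tfrac1{38}\fat_{80\gamma}(\F)\le N\le2\max\{1,\fat_\gamma(\F)\}.
\]
By (b) and (c), the dimension cannot jump when $p$ is finite:
\begin{equation}\label{doubling}
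 \fat_t(\F)\le76\,(80\gamma/t)^p\max\{1,\fat_\gamma(\F)\}\qquad\text{for }0<t\le\gamma .
\end{equation}

A learner cannot usually search the whole domain. The next result shows that an unlabeled sample is enough, and that only the dimension on this sample matters.

\begin{theorem}\label{thm:learn}
Let $2\le p\le\infty$, $\mu\ge0$ and $\eps=40\gamma$. Assume that the base kernels are bounded and measurable, with separable feature spaces. From any distribution $P$ on $\X\times\{\pm1\}$, draw $n$ unlabeled inputs $U$ and, independently, $n$ labeled examples. Build \textup{(K)} from $U$, and let $\hat g$ minimize the empirical hinge loss $\sum_i(2-y_ig(x_i)/\eps)_+$ of the labeled examples over $\B(k)$. With $\delta=\max\{1,\fat_\gamma(\F|_U)\}/n$ and an absolute constant $C$,
\[
 \E\,P\bigl(y\hat g(x)\le0\bigr)\le2\inf_{f\in\F}\E\bigl(3-yf(x)/\eps\bigr)_++C\,\E\bigl[\delta\ln^2(8/\delta)\bigr].
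\]
\end{theorem}

If $\F$ separates $P$ with margin $3\eps$, the first term vanishes, and for $n\ge d$ the error is $O\bigl((d/n)\ln^2(8n/d)\bigr)$. Suppose that $d'=\fat_{3\eps}(\F)\ge2$. By the standard argument on a shattered set \cite[Chapter~14]{DGL}, every learner has expected error of order at least $\min\{1,d'/n\}$ on some such $P$. For finite $p$, \eqref{doubling} gives $d\le C_pd'$. In the separable case, an ordinary support vector machine with a label-free kernel is thus minimax optimal for the given base kernels, up to the squared logarithm and a factor depending on $p$. For $p=\infty$ the upper and lower bounds refer to margins that differ by a constant factor. Similar rates for classifiers chosen from $\F$ itself follow from classical margin bounds \cite{Bar}; what is new is that a single kernel attains them.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The letter $C$ denotes absolute constants. We first bound the probability $\pi_0$ that a new input is uncovered, by a compression argument \cite{LW}. The covered set depends only on $N$ and on the set of landmarks, and it contains $U$. For a fixed $N\le n/2$, the probability that the search ends at budget $N$ with $\pi_0>t$ is therefore at most
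\[
 \sum_{j<N}\binom nje^{-t(n-j)}\le(en/N)^Ne^{-tn/2}.
\]
Take $t=2(N\ln(e^2n/N)+u)/n$ and sum over $N$. For every $u>0$, with probability at least $1-e^{-u}$, the final budget satisfies $\pi_0\le2(N\ln(e^2n/N)+u)/n$; for $n/2<N\le2n$ this inequality is trivial. Since $N\le2\delta n$ by \eqref{budget}, integration over $u$ gives
\begin{equation}\label{uncovered}
 \E\pi_0\le C\,\E[\delta\ln(8/\delta)].
\end{equation}

Now condition on $U$. We use a random projection, as in \cite{AV}. By \eqref{split}, each $g\in\B(k)$ has the form $v+\langle a,\psi(\cdot)\rangle$ with $v\in V$, $\|a\|\le1$ and $\|\psi(x)\|^2\le72\eps^2\delta n$. Let $W_1,\dots,W_h$ be independent isonormal Gaussian processes on the feature space of $k'$, and put
\[
 \tilde g(x)=v(x)+\frac1h\sum_{l=1}^hW_l(a)\,W_l(\psi(x)).
\]
For unit vectors, polarization and the chi-squared tail bound show that such an average misses the inner product by $t\le1$ or more with probability at most $4e^{-ht^2/8}$. With $h=\lceil C\delta n\ln(8/\delta)\rceil$, we thus have $|\tilde g(x)-g(x)|<\eps/2$ with probability at least $1-\delta$, for each $g$ and $x$. Let $A_g=\{(x,y):y\tilde g(x)<\eps/2\}$, and let $P_n$ be the empirical distribution of the labeled sample. Then
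\[
 P(yg\le0)\le\E_WP(A_g)+\delta,\qquad \E_WP_n(A_g)\le P_n(yg<\eps)+\delta .
\]

For fixed $W$, the sets $A_g$ are affine half spaces in fewer than $N+h$ features, so their VC dimension is at most $\nu=N+h$. The relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem~5.1]{BBL} implies, for any class of VC dimension at most $\nu$,
\[
 \E\sup_A\,[P(A)-2P_n(A)]\le C\nu\ln(e+n/\nu)/n .
\]
Combining the last two displays gives
\[
 \E\sup_{g\in\B(k)}\bigl[P(yg\le0)-2P_n(yg<\eps)\bigr]\le C\delta\ln^2(8/\delta).
\]

Finally, fix $f\in\F$. The proof of Theorem~\ref{thm:main}(a) provides a $g_f\in\B(k)$ that is within $\eps$ of $f$ on covered inputs and zero elsewhere. By the choice of $\hat g$,
\[
 P_n(y\hat g<\eps)\le P_n(2-y\hat g/\eps)_+\le P_n(2-yg_f/\eps)_+ .
\]
The right-hand side has conditional expectation at most $\E(3-yf(x)/\eps)_++2\pi_0$. Averaging over $U$ and using \eqref{uncovered} proves the theorem.
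\end{proof}

\section{Lower Bounds}

In this section we construct two families of kernel sets. The first shows that the factor $\Delta$ is necessary, and the second that constant weights are insufficient.

\subsection{Sparse Regularizers}

\begin{theorem}\label{thm:sparse}
Let $M\ge1$, $1\le p\le2$, $\mu\ge0$ and $A\ge1$. There are $M$ kernels with $k_m(x,x)=1$ on a finite domain, and a margin $\gamma$, with the following property. Every kernel $k$ whose unit ball approximates $\F$ within $\eps=A\gamma$ satisfies
\[
 \fat_\eps(\B(k))\ge c_0A^{-2}\Delta\max\{1,\fat_\gamma(\F)\},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

With $A=40$ this matches Theorem~\ref{thm:main} up to an absolute constant. For fixed $\mu$, a single kernel can therefore replace MKL at a cost independent of $M$ exactly when $p\ge2$. The proof combines a norm comparison from \cite{KRB} with a spectral argument in the style of Forster \cite{For}.

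\begin{proof}
Let $L=Mh$, and let $Y$ be an $L\times L$ sign matrix whose columns are divided into $M$ groups of size $h$. The inputs are the rows, and $\Phi_m(i)$ is the $m$-th part of row $i$, divided by $\sqrt h$. For large $h$ we can choose $Y$ with operator norm at most $3\sqrt L$ and with $|k_m(i,i')|\le M^{-1/2}$ for all $m$ and $i\ne i'$. Indeed, a uniformly random $Y$ has operator norm $(2+o(1))\sqrt L$ with probability tending to one \cite{YBK}, and the second property follows from Hoeffding's inequality. Put $a=(h(1+\mu))^{-1/2}$, $\eps=a/2$ and $\gamma=\eps/A$. Every column of $aY$ belongs to $\F$.

Suppose that $\F$ $\gamma$-shatters $j$ inputs, and let $\sigma$ be uniform signs on them. Each $R_m=\|\sum_i\sigma_i\Phi_m(i)\|^2$ has mean $j$ and variance at most $2j^2/M$. Hence $\E\max_mR_m\le3j$. By H\"older's inequality, the constraint in (P) implies $(\sum_m\|w_m\|)^2\le M/(M^{2/p-1}+\mu)$. Thus
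\[
 j\gamma\le\E\sup_{f\in\F}\sum_i\sigma_if(i)\le\Bigl(\frac{3jM}{M^{2/p-1}+\mu}\Bigr)^{1/2}.
\]
Since $\Delta\le M$, this gives $\max\{1,\fat_\gamma(\F)\}\le12A^2L/\Delta$.

Now let $\B(k)$ approximate $\F$ within $\eps$, and put $D=\max\{1,\fat_\eps(\B(k))\}$. Apply Theorem~\ref{thm:main}(c) and \eqref{split} to the single base kernel $k$, with exponent $2$, no elastic net term and margin $\eps$. We obtain $\B(k)\subseteq V+\B(k')$ with $\dim V<2D$ and $k'(x,x)\le(340\eps)^2D$. Therefore $aY=Y_1+Y_2+Y_3$, where the columns of $Y_1$ lie in $V$, those of $Y_2$ lie in $\B(k')$, and the entries of $Y_3$ are at most $\eps$ in absolute value. Factoring $Y_2$ into features and weight vectors bounds its nuclear norm by $340\eps\sqrt D\,L$. With $Q$ the projection onto $V^\perp$,
\[
 a(L^2-18DL)\le a\|QY\|_F^2=\langle QY,Y_2+Y_3\rangle\le3\sqrt L\cdot340\eps\sqrt D\,L+\eps L^2 .
\]
Dividing by $aL^2$ gives $1/2\le18D/L+510\sqrt{D/L}$. So $D/L$ is bounded below by an absolute constant, and for large $h$ we have $D=\fat_\eps(\B(k))$.
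\end{proof}

\subsection{Mixtures with Constant Weights}

\begin{theorem}\label{thm:mixture}
Let $M\ge1$, $2<p\le\infty$, $\mu=0$ and $A\ge1$. There are $M$ kernels on a finite domain, and a margin $\gamma$, with $\fat_\gamma(\F)\le64A^2$ and the following property. Every mixture $k_\theta=\sum_m\theta_mk_m$ with $\theta_m\ge0$ whose unit ball approximates $\F$ within $\eps=A\gamma$ satisfies
\[
 \fat_\eps(\B(k_\theta))\ge\bigl\lfloor M^{1-2/p}/(64A^2)\bigr\rfloor .
\]
\end{theorem}

For $p=\infty$ and $A=40$, the dimension of every such mixture grows linearly in $M$, while that of the kernel (K) stays bounded.

\begin{proof}
Let $1/p+1/q=1$, $\eps=1/4$ and $\gamma=\eps/A$. The domain consists of the flat vectors $M^{-1/q}y$ with $y\in\{\pm1\}^M$ and the spikes $(\gamma/2)e_m$. The kernels are $k_m(x,x')=x_mx'_m$. If $j$ inputs $x^{(1)},\dots,x^{(j)}$ are $\gamma$-shattered, then
\[
 j\gamma\le\E\Bigl\|\sum_i\sigma_ix^{(i)}\Bigr\|_q\le\sqrt j+j\gamma/2 .
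\]
Here we used Jensen's inequality and $q\le2$ for the flat vectors, and the triangle inequality for the spikes. Hence $j\le4/\gamma^2=64A^2$.

The ball $\B(k_\theta)$ consists of the linear functions $\langle v,\cdot\rangle$ with $\sum_mv_m^2/\theta_m\le1$, where $v_m=0$ if $\theta_m=0$. One of them approximates $w=M^{-1/p}(1,\dots,1)$ within $1/4$ on all flat vectors. This means that $M^{-1}\sum_m|M^{1/p}v_m-1|\le1/4$, so at least $M/2$ indices have $v_m\ge M^{-1/p}/2$. Over these indices $\sum1/\theta_m\le4M^{2/p}$, and thus at least $M/4$ of them satisfy $1/\theta_m\le16M^{2/p-1}$. Take any $\lfloor M^{1-2/p}/(64A^2)\rfloor$ of the latter. Every vector with entries $\pm2A$ on these indices and zero elsewhere defines a function in $\B(k_\theta)$. These functions $\eps$-shatter the corresponding spikes.
\end{proof}

\section{Conclusion}

We determined when the hypothesis class of block-norm MKL can be replaced by the ball of one kernel. For bounded base kernels and $2\le p\le\infty$, this costs only absolute constants in margin and fat-shattering dimension, provided that the weights may vary with the input. For $p<2$ the worst-case cost is of order $(M^{2/p-1}+\mu)/(1+\mu)$. In terms of capacity, the range $p>2$ studied in \cite{KRB} can thus improve greatly on all constant mixtures, and this improvement is available without labels.

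These are worst-case statements over the target function, so they do not rule out that $\ell_\infty$ MKL wins on a particular data set. Our kernel depends on the margin, our constants are large, and we have not tested the construction empirically. It remains open whether the margin factor for $p=\infty$ can be brought close to one.

\end{document}
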